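# The value of lowering the precision in derivative-free minimization without error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimizing a function of $n$ variables with Lipschitz gradient, using function values whose precision is chosen and paid for but whose errors are unknown. Bounds on the Lipschitz constant and the initial gap are given. Inexact Restoration methods may lower the precision after raising it, and we determine how much each such relaxation is worth.

The benchmark is a user who knows the errors and spends $(n+1)B$ on finite-difference steepest descent at the best fixed precision. We give a deterministic method that matches this user's gradient guarantee up to a constant, relaxes the precision at most $r$ times, and costs $O(nB\lg^{(r+1)}B)$, where $\lg^{(k)}$ is the $k$-fold iterated logarithm. When $B$ is large and $n$ is large relative to $B$, this cost is optimal among deterministic methods for every $r$. In that regime, $\lg^*B-O(1)$ relaxations are necessary and sufficient for a constant overhead. If $B$ is not given in advance, the least exponent of $B$ that deterministic methods can guarantee uniformly in $n$ is two with boundedly many relaxations, and one with no such restriction.

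**Key words:** Inexact Restoration, derivative-free, inexact evaluation, precision control, complexity, lower bounds.

**2010 Mathematics Subject Classification:** 65K05, 65Y20, 90C30, 90C56, 90C60.

## 1 Introduction

When an objective function comes from a simulation, the user usually knows the price of each precision but not the error that it leaves. A fixed budget buys many coarse evaluations or a few fine ones, and the right choice depends on that error. A common policy is to start with coarse evaluations and refine them progressively; see, for example, [15].

Birgin, Krejić, and Martínez [6, 7, 10] treat inaccuracy as a kind of infeasibility and control it by Inexact Restoration. Their derivative-free algorithm [7] raises the precision in a restoration phase and may lower it again in the optimization phase. The lower precision is chosen heuristically, and their bounds are the same whether or not this freedom is used. This suggests the question studied here: *is it ever necessary to lower the precision and, if so, how many times?*

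We use the price of an evaluation as its precision parameter. An *instance* is a pair of functions $F:\mathbb R^n\to\mathbb R$ and $f:\mathbb R^n\times[1,\infty)\to\mathbb R$ such that $\nabla F$ is $L$-Lipschitz and $F(x_0)-\inf F\le\Delta$. Evaluating $f(x,y)$ costs $y$. The error function

$$\delta(y)=\sup\{|f(x,y')-F(x)| : x\in\mathbb R^n,\ y'\ge y\}$$

is nonincreasing, and nothing else is assumed about it. A *method* is deterministic, knows $n$, $x_0$, $L>0$, and $\Delta>0$, and learns about the instance only by evaluating $f$. A *relaxation* is an evaluation whose precision is smaller than that of the preceding evaluation.

Given $B\ge1$, we call $T\in[1,B]$ *affordable* if

$$\delta(B/T)\le\frac{\Delta}{nT}.\tag{1}$$

A user who knows (1) can perform up to $T$ iterations of finite-difference steepest descent at precision $B/T$. This costs at most $(n+1)B$ and gives a gradient of norm $O(\sqrt{L\Delta/T})$. We call a method *$(A,B)$-adaptive* if, on every instance, it returns a point $x$ such that

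$$\|\nabla F(x)\|\le A\sqrt{L\Delta/T}\quad\text{for every affordable }T.\tag{2}$$

Our main result (Theorems 3.1 and 4.1) concerns fixed $A\ge32$, large $B$, and $n$ large relative to $B$. The least worst-case cost of an $(A,B)$-adaptive method with at most $r$ relaxations is then

$$\Theta\big(nB\,\lg^{(r+1)}B\big),$$

with constants independent of $r$. Thus, not knowing the errors costs a factor $\log B$ if the precision never decreases. One relaxation reduces the factor to $\log\log B$, two reduce it to $\log\log\log B$, and so on. The upper bound holds for all $n$ and $B$. Theorem 5.1 treats methods that are not given a budget, for which the gain is polynomial.

Dynamic-accuracy methods such as [4] and the cost analyses in [13, 17, 18] assume that a prescribed error bound can be requested. Monotone and nonmonotone precision control are compared numerically in [2], for noise of controllable variance. The closest work on unknown errors concerns global multi-fidelity optimization [9, 11]. There, a budget is shared among the possible compromises at the expense of logarithmic factors, as in universal restarting [12]. Our algorithm with $r=0$ is an instance of that idea. To remove the logarithm, we use the fact that stationarity is much cheaper to test than to reach.

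Iterated logarithms also describe the value of rounds of interaction in communication complexity [16] and best-arm identification [1]. To our knowledge, the dependence of cost on the number of relaxations has not been studied.

**Notation.** The Euclidean norm is written $\|\cdot\|$. We put $\lg u=\max\{1,\log_2u\}$, write $\lg^{(k)}$ for the $k$-fold composition of $\lg$, and let $\lg^*u$ be the least $k\ge1$ with $\lg^{(k)}u=1$.

## 2 Main algorithm

Let $X_{-1}\supseteq X_0\supseteq X_1\supseteq\cdots$ be sets of approximate solutions, and let $y_0\ge y_1\ge\dots\ge y_m\ge1$ be precisions. The algorithm uses a procedure $\mathrm{Opt}(i,y)$, which looks for a point of $X_i$, and a procedure $\mathrm{Test}(x,i,y)$, which accepts or rejects $x$. They are implemented in Section 3.

**Assumption A1** *Both procedures are deterministic and evaluate $f$ only at precision $y$. For some $\mu>0$, $\mathrm{Opt}(i,y)$ costs at most $\mu4^iy$ and $\mathrm{Test}(x,i,y)$ costs at most $\mu y$.*

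**Assumption A2** *The index $i_*\in\{0,\dots,m\}$ is such that, for all $0\le i\le i_*$ and $y\ge y_{i_*}$, the point $\mathrm{Opt}(i,y)$ belongs to $X_i$, and $\mathrm{Test}(x,i,y)$ accepts every $x\in X_i$ and rejects every $x\notin X_{i-1}$.*

The algorithm does not know $i_*$. Calling $\mathrm{Opt}(s,y_s)$ for every possible value $s$ would be expensive. Instead, each iteration calls $\mathrm{Opt}(s-\ell,y_s)$, whose cost bound is $4^\ell$ times smaller, and tests the results at increasing precisions. After this, at most $2\ell$ values of $s$ need further attention.

**Algorithm 2.1.** The data are $y_0,\dots,y_m$ and an integer $r\ge0$. Start with $j=0$, $S_0=\{0,\dots,m\}$, $M_0=m+1$, and an empty list $\mathcal C$ of pairs (point, label).

**Step 1.** If $j=r$ or $M_j\le32$, put $\ell_j=0$. Otherwise, put $\ell_j=\lceil\log_2M_j\rceil$.

**Step 2.** For $s=m,m-1,\dots,\ell_j$, execute Steps 2.1 and 2.2.

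**Step 2.1.** *Optimization.* If $s\in S_j$, add $(\mathrm{Opt}(s-\ell_j,y_s),\,s-\ell_j)$ to $\mathcal C$.

**Step 2.2.** *Verification.* For every $(x,k)\in\mathcal C$ with $k\ge s$, call $\mathrm{Test}(x,s,y_s)$, and delete the pair if $x$ is rejected.

**Step 3.** Let $(z_j,k_j)$ be a pair in $\mathcal C$ with largest label, or $(x_0,-1)$ if $\mathcal C$ is empty. If $\ell_j=0$, **return** $z_j$.

**Step 4.** Put $\mathcal C\leftarrow\{(z_j,k_j)\}$, $M_{j+1}=2\ell_j$, and

$$S_{j+1}=\{s\in\{0,\dots,m\} : s<\ell_j\ \text{ or }\ k_j<s\le k_j+\ell_j\}.\tag{3}$$

Increase $j$ by one and repeat from Step 1.

**Lemma 2.1** *Under Assumption A1, Algorithm 2.1 makes at most $r$ relaxations. Its output belongs to $X_{i_*-1}$ for every $i_*$ that satisfies Assumption A2.*

*Proof:* There are at most $r+1$ iterations, and the precision does not decrease within an iteration. This proves the first statement.

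We refer to $\mathrm{Test}(\cdot,s,y_s)$ as test $s$. A pair $(x,k)$, inherited or new, survives iteration $j$ exactly when $x$ passes every test $s$ with $\ell_j\le s\le k$. We show by induction that

$$k_j\ge i_*-\ell_j.\tag{4}$$

Since $k_j\ge-1$, we may assume that $i_*\ge\ell_j$.

If $i_*\in S_j$, Step 2.1 with $s=i_*$ produces a point of $X_{i_*-\ell_j}$ with label $i_*-\ell_j$. By Assumption A2, this point passes every test $s\le i_*-\ell_j$. Hence (4) holds.

If $i_*\notin S_j$, then $j\ge1$, and (3) and the induction hypothesis give $\ell_{j-1}\le i_*\le k_{j-1}$. Thus $z_{j-1}$ passed the tests $i_*,\dots,k_{j-1}$ in the preceding iteration. It passes them again because they are deterministic. Having passed test $i_*$, it belongs to $X_{i_*-1}$, so it also passes every test $s<i_*$. Therefore it survives, and $k_j\ge k_{j-1}\ge i_*$.

At the last iteration $\ell_j=0$, so (4) gives $k_j\ge i_*$. The output has therefore passed test $i_*$ and belongs to $X_{i_*-1}$. □

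**Theorem 2.1** *Let Assumption A1 hold, let $B\ge1$, and take*

$$m=\lfloor\log_4B\rfloor,\qquad y_s=4^{-s}B.\tag{5}$$

*Then Algorithm 2.1 costs at most $130\,\mu B\lg^{(r+1)}B$.*

*Proof:* We have $|S_j|\le M_j$. At iteration $j$, each call to Opt costs at most $\mu B4^{-\ell_j}$. At most $M_j+1$ pairs are tested, and the tests of one pair cost at most $\mu B\sum_{s\ge\ell_j}4^{-s}=\frac43\mu B4^{-\ell_j}$. The iteration therefore costs at most

$$4\mu BM_j4^{-\ell_j}.\tag{6}$$

If $j$ is not the last iteration, then $M_j>32$, $M_{j+1}\le M_j/2$, and (6) is at most $4\mu B/M_j$. All these iterations together cost at most $\mu B/4$.

Next, $M_0\le16\lg B$. If $M_j\le16u$ with $u\ge1$, then $M_{j+1}\le2(5+\log_2u)\le16\lg u$. Hence $M_j\le16\lg^{(j+1)}B$ for all $j$. At the last iteration either $j=r$ or $M_j\le32$, so (6) is at most $128\mu B\lg^{(r+1)}B$. □

## 3 Optimization and verification without derivatives

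We implement both procedures with forward differences, whose error analysis is standard [5]. For $i\ge-1$, define

$$\varepsilon_i=8\sqrt{L\Delta}\,2^{-i},\qquad X_i=\{x:\|\nabla F(x)\|\le\varepsilon_i\},\qquad t_i=\frac{\varepsilon_i}{4L\sqrt n}.$$

Let $g_i(x,y)$ be the forward-difference gradient of $f(\cdot,y)$ at $x$ with increment $t_i$. It costs $(n+1)y$.

The procedure $\mathrm{Test}(x,i,y)$ accepts $x$ if and only if $\|g_i(x,y)\|\le\frac54\varepsilon_i$. The procedure $\mathrm{Opt}(i,y)$ is the following.

**Algorithm 3.1.** Start with $x=x_0$.

**Step 1.** Compute $g=g_i(x,y)$. If $\|g\|\le\frac34\varepsilon_i$, **return** $x$.

**Step 2.** Put $x\leftarrow x-g/L$. If this step has been executed $4^i$ times, **return** $x$. Otherwise, repeat from Step 1.

**Lemma 3.1** *These procedures satisfy Assumption A1 with $\mu=n+1$. Assumption A2 holds for every $i_*\in\{0,\dots,m\}$ such that $\delta(y_{i_*})\le\Delta/(n4^{i_*})$.*

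*Proof:* The first statement is immediate. Let $0\le i\le i_*$ and $y\ge y_{i_*}$. Then $\delta(y)\le\Delta/(n4^i)=\varepsilon_i^2/(64nL)$, and so

$$\|g_i(x,y)-\nabla F(x)\|\le\sqrt n\left(\frac{Lt_i}2+\frac{2\delta(y)}{t_i}\right)\le\frac{\varepsilon_i}4.\tag{7}$$

Thus Test accepts all points of $X_i$, and every accepted point satisfies $\|\nabla F(x)\|\le\frac32\varepsilon_i\le\varepsilon_{i-1}$.

Whenever Step 2 is executed, (7) and the Lipschitz condition give

$$F(x)-F(x-g/L)\ge\frac{\|g\|}L\left(\frac{\|g\|}2-\frac{\varepsilon_i}4\right)>\frac{3\varepsilon_i^2}{32L}=\frac{6\Delta}{4^i}.$$

This cannot happen $4^i$ times. Hence Algorithm 3.1 returns at Step 1, and its output belongs to $X_i$ by (7). □

**Theorem 3.1** *For all $n\ge1$, $B\ge1$, and $r\ge0$, Algorithm 2.1 with the precisions (5) and the procedures above is $(32,B)$-adaptive. On every instance, it makes at most $r$ relaxations and costs at most*

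$$130\,(n+1)B\,\lg^{(r+1)}B.$$

*Proof:* Let $T$ be affordable and put $i_*=\lfloor\log_4T\rfloor\le m$. Since $y_{i_*}\ge B/T$, inequality (1) gives $\delta(y_{i_*})\le\Delta/(n4^{i_*})$. By Lemmas 2.1 and 3.1, the gradient at the output has norm at most $\varepsilon_{i_*-1}\le32\sqrt{L\Delta/T}$. The other statements follow from Lemma 2.1 and Theorem 2.1. □

In particular, $r=\lg^*B-1$ gives cost at most $130(n+1)B$.

## 4 Lower bound

After translating and scaling, we may assume that $x_0=0$ and $L=\Delta=1$.

### 4.1 Extensible hard functions

We use a variant of the chain functions of Carmon, Duchi, Hinder, and Sidford [8]. For exact function values in high dimension, a lower bound of order $n\varepsilon^{-2}$ for reaching $\|\nabla F\|\le\varepsilon$ is known; see [14, Theorem 3.4] and the work discussed there. Here we need a chain that can be continued at a smaller scale without changing the values already reported.

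Fix a nondecreasing $C^\infty$ function $\phi$ with $\phi=0$ on $(-\infty,\frac12]$, $\phi=1$ on $[1,\infty)$, and $\phi'\le4$. A *chain* is a possibly empty list of *links* $(u_1,a_1),\dots,(u_k,a_k)$, with orthonormal $u_t\in\mathbb R^n$ and *sizes* $a_1\ge\dots\ge a_k>0$. Its *weight* is $\sum_ta_t^2$. With $\xi_0=1$ and $\xi_t=u_t^Tx/a_t$, put

$$H(x)=-\sum_{t=1}^ka_t^2\,\phi(\xi_{t-1})\arctan\xi_t,\qquad G(x)=\big(1-\phi(\|x\|/400)\big)H(x)+\frac{\|x\|^2}{32}.$$

A nonempty chain *covers* $x$ if $\|x\|\ge400$ or $\xi_k\le\frac12$. The empty chain covers no point.

**Lemma 4.1** *There are absolute constants $c_0,c_1>0$ with the following property. For every chain of weight at most $1$, the function $F=c_0G$ has $\frac12$-Lipschitz gradient, $F(0)-\inf F\le\frac12$, and $\|\nabla F(x)\|\ge c_1a_k$ at every covered point $x$.*

*Proof:* We have $|H|\le\pi/2$ and

$$u_t^T\nabla H=-a_t\frac{\phi(\xi_{t-1})}{1+\xi_t^2}-\frac{a_{t+1}^2}{a_t}\phi'(\xi_t)\arctan\xi_{t+1},\tag{8}$$

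where the last term is absent for $t=k$. Thus $|u_t^T\nabla H|\le8a_t$ and $\|\nabla H\|\le8$.

In the coordinates $u_t^Tx$, the Hessian of $H$ is tridiagonal. Its entries are bounded by an absolute constant, because $a_{t+1}\le a_t$. The gradient and Hessian of the radial factor are also bounded in norm independently of $n$. Therefore $\|\nabla^2G\|$ is bounded by an absolute constant. Since $G(0)=0$ and $G\ge-\pi/2$, a small enough $c_0$ gives the first two properties.

Let $x$ be covered. If $\|x\|\ge200$, then

$$\|\nabla G(x)\|\ge\frac{200}{16}-8-\frac{\pi}{200}>1\ge a_k.$$

Suppose that $\|x\|<200$, so that $u_t^T\nabla G=u_t^T\nabla H+a_t\xi_t/16$. If some $\xi_t\le-1/32$, then $\phi'(\xi_t)=0$, and (8) gives $u_t^T\nabla G\le-a_t/512$. Otherwise, let $t$ be the first index with $\xi_t<1$, which exists because $\xi_k\le\frac12$. Then $\phi(\xi_{t-1})=1$, and

$$u_t^T\nabla G\le-\frac{a_t}2+\frac{4a_t}{32}+\frac{a_t}{16}<-\frac{a_t}4.$$

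Hence we may take $c_1=c_0/512$. □

From now on, *the function of a chain* means $c_0G$.

**Lemma 4.2** *Let $n$ exceed a suitable absolute constant. Consider a chain with $k\le n/4$ links and a set $Z$ of at most $n^2$ points, of which at most $n/4$ are not covered. Let $a\ge n^{-1/4}$, with $a\le a_k$ if $k\ge1$. Then one can append a link of size $a$ so that the function of the chain is unchanged on $Z$ and the new chain covers $Z$.*

*Proof:* Let $V$ be the orthogonal complement of $u_1,\dots,u_k$ and the uncovered points of $Z$. Its dimension $d$ is at least $n/2$. For a unit vector $u\in V$, appending $(u,a)$ adds to $G$ the term

$$-\big(1-\phi(\|x\|/400)\big)\,a^2\phi(\xi_k)\arctan(u^Tx/a).$$

This term vanishes at covered points and at points orthogonal to $u$. Hence it vanishes on $Z$.

Choose $u$ uniformly on the unit sphere of $V$. The spherical cap estimate [3, Lemma 2.2] states that $\Pr(u^Tv\ge\tau)\le e^{-d\tau^2/2}$ for unit $v\in V$ and $\tau>0$. So, if $\|z\|<400$,

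$$\Pr(u^Tz>a/2)\le\exp\left(-\frac{\sqrt n}{4\cdot800^2}\right).$$

For large $n$ this is less than $n^{-2}$. Therefore some choice of $u$ covers all of $Z$. □

We use Lemma 4.2 as follows. Start from a chain that covers a set $Z$; both may be empty. To *record* a point means to add it to $Z$ and, if the method has queried it, to answer with the value of the function of the current chain. A link is appended after every $\lfloor n/4\rfloor$ recorded points. To *close* the chain means to append one more link, after which $Z$ is covered again.

The current function always agrees with all recorded answers. For large $n$, recording $N$ queries and at most one extra point, and then closing, adds at most

$$5N/n+2\tag{9}$$

links.

### 4.2 Methods with few relaxations

**Theorem 4.1** *For every $A\ge1$ there are $c_A>0$ and $B_A\ge1$ with the following property. Let $B\ge B_A$, and let $n$ be sufficiently large in terms of $A$ and $B$. For every $r\ge0$, every deterministic $(A,B)$-adaptive method that always makes at most $r$ relaxations costs at least*

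$$c_A\,nB\,\lg^{(r+1)}B$$

*on some instance.*

*Proof:* Define

$$\Lambda=(2A/c_1)^2,\qquad c=\frac1{80\Lambda},\qquad\sigma(s)=\sqrt{\Lambda2^{-s}},$$

and assume that $B\ge2$ and $B^{7/8}\ge8\Lambda$. Put

$$w=\max\left\{1,\left\lfloor\tfrac18\lg^{(r+1)}B\right\rfloor\right\},\qquad K=cw.$$

Consider a method that always costs at most $KnB$ and makes at most $r$ relaxations. Since $w\ge\frac1{16}\lg^{(r+1)}B$, it suffices to show that the method is not $(A,B)$-adaptive.

We may assume that it never repeats a query $(x,y)$, since deleting repetitions increases neither the cost nor the number of relaxations. Any finite list of answers is then consistent with some instance. Consequently, both bounds hold however we answer.

Call $\log_2(B/y)$ the *depth* of a query of precision $y$. A query of depth at most $s$ costs at least $B2^{-s}$. We shall answer the queries so as to obtain a number $b\in[0,\log_2B]$ and a chain such that:

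(i) the weight is at most $1$;

(ii) the last link has size $\sigma(b)$, and the output of the method is covered;

(iii) the function $F$ of the chain agrees with the answers to all queries of depth at most $b$.

These properties finish the proof. Indeed, define $f$ by the given answers at the queried pairs, and by $f(x,y)=F(x)$ elsewhere. For $T=2^b$, property (iii) gives $\delta(B/T)=0$, so $T$ is affordable. By Lemma 4.1, the gradient at the output has norm at least $c_1\sigma(b)=2A/\sqrt T$, which violates (2).

The constructions below record at most $KnB+1$ points and use sizes at least $\sqrt{\Lambda/B}$. Their number of links is bounded in terms of $A$ and $B$. Thus Lemma 4.2 applies when $n$ is large.

If $\lg^{(r+1)}B<8$, then $K=c$. Take $b=\log_2B$, record all queries and the output using links of size $\sigma(b)$, and close the chain. By (9), the weight is at most $(5cB+2)\Lambda/B\le1$, so (i)–(iii) hold.

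Suppose now that $\lg^{(r+1)}B\ge8$. Define

$$w_r=w,\qquad w_j=2w_{j+1}4^{w_{j+1}}\quad(0\le j<r).$$

Since $8w_j\le2^{8w_{j+1}}$, downward induction gives $8w_j\le\lg^{(j+1)}B$. In particular, $r\le w_0\le\frac18\log_2B$.

The relaxations divide the queries into *passes* $0,\dots,r$; passes that the method does not use are empty. Within a pass, the depth never increases. We maintain a nonincreasing threshold $b$, initially $\log_2B$. Queries of depth greater than the current $b$ receive the answer $0$ and are not recorded. Let $b_j$ be the threshold at the beginning of pass $j$, and put $e_j=b_j-w_j$. Then $2^{e_0}\ge B^{7/8}\ge8\Lambda$.

Each pass consists of successive *attempts*, during which queries of depth at most $b$ are recorded. To *abandon* an attempt, we answer $0$ to the present query, restore the chain and $Z$ to their state at the beginning of the pass, decrease $b$, and start a new attempt.

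*Pass $j<r$.* Write $v=w_{j+1}$. An attempt uses links of size $\sigma(b-v)$. It is abandoned as soon as more than $Kn2^{b-2v}$ of its queries have depth in $(b-2v,b]$. In that case $b$ is decreased by $2v$. Since depth does not increase within the pass, all queries of the abandoned attempt are deeper than the new threshold.

An abandoned attempt costs the method more than

$$Kn2^{b-2v}\cdot B2^{-b}=KnB\,4^{-v}.$$

So at most $4^v-1$ attempts are abandoned. Throughout the pass we therefore have $b\ge b_j-w_j+2v$, that is,

$$b-v\ge e_j+v.\tag{10}$$

When the pass ends, and before answering any further query, we close the chain. By (10), $e_{j+1}\ge e_j+1$.

The last attempt has recorded at most $Kn2^{b-2v}$ queries of depth in $(b-2v,b]$. By the cost bound, it has also recorded at most $Kn2^{b-2v}$ queries of depth at most $b-2v$. Its links have size $\sigma(e_{j+1})$, and by (9) their weight is at most

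$$(10K2^{b-2v}+2)\,\Lambda2^{-(b-v)}=10K\Lambda2^{-w_{j+1}}+2\Lambda2^{-e_{j+1}}.\tag{11}$$

*Pass $r$.* An attempt uses links of size $\sigma(b)$. Suppose that a query arrives with depth in $(b-k,b-k+1]$, where $k\ge1$ is an integer. If this query and those already recorded in the attempt together cost more than $cknB$, we abandon the attempt and decrease $b$ by $k$. Again, all queries of the abandoned attempt are deeper than the new threshold.

Since the total cost is at most $cwnB$, these decrements add up to less than $w$. Hence $b\ge e_r$ throughout the pass. When the method stops, we record its output and close the chain.

In the last attempt, the queries of depth in $(b-k,b-k+1]$ together cost at most $cknB$. The number of queries recorded in that attempt is therefore at most

$$\sum_{k\ge1}ckn\,2^{b-k+1}=4cn2^b.$$

By (9), the weight added in this pass is at most

$$(20c2^b+2)\,\Lambda2^{-b}\le20c\Lambda+2\Lambda2^{-e_0}.\tag{12}$$

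*Verification of (i)–(iii).* By (10) and the bound $b\ge e_r$ in the last pass, sizes never increase along the chain, as Lemma 4.2 requires. Also, the final $b$ satisfies $b\ge e_0>0$. Property (ii) holds by construction. Every query that was left unrecorded or discarded is deeper than the final threshold, which gives (iii).

Finally, the $w_j$ are distinct positive integers and $K\le cw_j$. Hence

$$\sum_{j=1}^rK2^{-w_j}\le c\sum_{v\ge1}v2^{-v}=2c,\qquad\sum_{j=1}^r2^{-e_j}\le2^{-e_0}.$$

By (11) and (12), the total weight is at most $40c\Lambda+4\Lambda2^{-e_0}\le1$. This is (i). □

## 5 Methods without a budget

Like the algorithm of [7], many methods generate an infinite sequence and leave the decision to stop to the user. An *open-ended method* is defined for every $n$, evaluates $f$ forever, and holds a current answer, initially $x_0$. Let $\hat x(W)$ be its answer after the last evaluation that keeps the total cost at most $nW$. Let $R(W)$ be the supremum, over dimensions and instances, of the number of relaxations made by then.

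The method *has exponents $(p,q)$* if there are constants $A,K\ge1$, independent of the dimension and the instance, such that for all $T,y\ge1$,

$$\delta(y)\le\frac{\Delta}{nT}\ \text{ and }\ W\ge KT^py^q\quad\Longrightarrow\quad\|\nabla F(\hat x(W))\|\le A\sqrt{L\Delta/T}.\tag{13}$$

A user who knows the errors reaches this accuracy with $B=Ty$, which corresponds to the exponents $(1,1)$.

**Theorem 5.1** *Let $p,q\ge1$. The following statements hold for deterministic open-ended methods.*

1. *If $1/p+1/q\le1$, the exponents $(p,q)$ are attainable without relaxations.*
2. *If $p,q>1$, they are attainable with $R(W)=O(\log\log W)$.*
3. *The exponents $(1,1)$ are attainable with $R(W)=O(\log W\,\lg^*W)$.*
4. *If $1/p+1/q>1$, every method with exponents $(p,q)$ has $R(W)=\Omega(\log\log W)$.*

*Proof:* For statements 1–3, we execute runs $j=0,1,\dots$ of Algorithm 2.1 and hold the output of the last completed run.

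For statement 1, run $j$ uses $r=0$, $m=j$, and $y_0=\dots=y_m=4^{j(p-1)}$. There are no relaxations, and run $j$ costs at most

$$(n+1)4^{j(p-1)}\Big(\sum_{s=0}^j4^s+(j+1)^2\Big)\le3(n+1)4^{jp}.$$

Suppose that $\delta(y)\le\Delta/(nT)$. Once $4^j\ge T$ and $4^{j(p-1)}\ge y$, Lemmas 2.1 and 3.1 apply with $i_*=\lfloor\log_4T\rfloor$. The first such run ends at cost $O(n\max\{T^p,y^{p/(p-1)}\})$. Since $p/(p-1)\le q$, this gives (13).

For statements 2 and 3, run $j$ is the method of Theorem 3.1 with a budget $B_j$. Its output satisfies the conclusion of (13) whenever $\delta(y)\le\Delta/(nT)$ and $B_j\ge Ty$. The run costs at least $(n+1)B_j$, because its last iteration calls $\mathrm{Opt}(0,B_j)$.

For statement 2, take $r=0$ and $B_j=2^{\theta^j}$, where $1<\theta<\min\{p,q\}$. The first $B_j\ge Ty$ is at most $2(Ty)^\theta$, so that run ends at cost $O(n(Ty)^{\min\{p,q\}})$. Only $O(\log\log W)$ runs begin within cost $nW$, and each adds at most one relaxation.

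For statement 3, take $B_j=2^j$ and $r=\lg^*B_j-1$. Run $j$ then ends at cost $O(n2^j)$ and adds at most $\lg^*B_j$ relaxations.

We now prove statement 4, with the normalization of Section 4. Choose $\eta>0$ and $\kappa$ such that

$$\tau:=\frac1{p(1+\eta)}>1-\frac1q,\qquad\kappa>\frac q\tau.$$

Fix a large $\bar W$ and then a sufficiently large $n$. Record all queries up to cost $n\bar W$. Give the $t$th link the size $a_t$ defined by $a_t^2=c_\eta t^{-1-\eta}$, where $c_\eta$ makes $\sum_{t\ge1}a_t^2=1$. Let $N(W)$ be the number of evaluations within cost $nW$. All constants below are independent of $n$ and $\bar W$.

First, the method must make many evaluations. For $K\le W\le\bar W$, we could stop the construction at cost $nW$, record $\hat x(W)$, and close the chain. Its function $F$, with $f(\cdot,y)=F$ for all $y$, is an instance consistent with the answers. Apply (9), Lemma 4.1, and (13) with $y=1$ and $T=(W/K)^{1/p}$. This gives

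$$c_1^2c_\eta\big(5N(W)/n+2\big)^{-1-\eta}\le A^2(W/K)^{-1/p}.$$

Hence, for a constant $c'>0$,

$$N(W)/n\ge c'W^\tau-1.\tag{14}$$

Second, the method must make precise evaluations. Put $K'=K(25A^2)^p$. We claim that, if $y\ge1$ and $W=K'y^q\le\bar W$, then at least $n-2$ of the first $N(W)$ evaluations have precision at least $y$.

Suppose not, and let $F$ be the function of the chain at that moment. There is a unit vector $u$ orthogonal to $\hat x(W)$, to $\nabla F(\hat x(W))$, and to all points evaluated so far with precision at least $y$. Consider the objective

$$\tilde F(x)=F(x)+\tfrac14\sin(u^Tx),$$

with $f(\cdot,y')=F$ for $y'<y$ and $f(\cdot,y')=\tilde F$ for $y'\ge y$. By Lemma 4.1, this is an instance. It is consistent with the answers and has $\delta(y)=0$. However, $\|\nabla\tilde F(\hat x(W))\|\ge\frac14$, which contradicts (13) with $T=25A^2$. This proves the claim.

Now let $U$ be large, with $U^\kappa\le\bar W$. Suppose that evaluations $N(U)+1,\dots,N(U^\kappa)$ have nondecreasing precisions. Put $W_1=K'(2U)^q$. For $W\in[W_1,U^\kappa]$, let $y=(W/K')^{1/q}\ge2U$.

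At most $n/2$ of the first $N(U)$ evaluations have precision at least $y$. By the claim, one of the evaluations $N(U)+1,\dots,N(W)$ has such a precision. So do all later ones up to $N(U^\kappa)$, and therefore

$$N(\min\{2W,U^\kappa\})-N(W)\le2nW/y=O(nW^{1-1/q}).$$

Summing over $W=W_1,2W_1,4W_1,\dots$ and using $N(W_1)\le nW_1$, we obtain

$$N(U^\kappa)/n=O\big(U^q+U^{\kappa(1-1/q)}\log U\big)=o(U^{\kappa\tau}).$$

This contradicts (14) once $U\ge U_0$, for a constant $U_0>1$. Thus a relaxation occurs between the costs $nU_0^{\kappa^j}$ and $nU_0^{\kappa^{j+1}}$ whenever the latter is at most $n\bar W$. There are $\Omega(\log\log\bar W)$ such indices $j$. □

Taking $p=q$, a method with boundedly many relaxations can guarantee cost $O(nB^p)$, where $B=Ty$, if and only if $p\ge2$. Without that restriction, $p=1$ is attainable.

**Remark.** The merit function of [7] limits how far its relaxations can go. In our notation, take its inaccuracy measure to be $h(y)=1/y$. Under the assumptions of [7, Theorem 2.1], at most $c_{\rm feas}/\varepsilon$ iterates have $h(y_k)>\varepsilon$. So at least half of the first $k$ iterates have precision at least $k/(2c_{\rm feas})$. These $k$ iterations cost $\Omega(k^2)$, even if the cheapest evaluations happen to be exact.

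## 6 Conclusions

When evaluation errors are unknown, lowering the precision has a provable value. For deterministic methods in high dimension with a given budget, each additional relaxation replaces the optimal overhead by its logarithm, until the overhead is constant. Without a budget, relaxations reduce the best exponent that is uniform in the dimension from two to one.

The difficulty comes from not knowing which tolerance is within reach. If a single tolerance $\varepsilon_i$ is fixed in advance, calling $\mathrm{Opt}(i,y)$ for $y=1,2,4,\dots$ already has constant overhead and makes no relaxations.

Our lower bounds use deterministic methods, high dimension, and error functions that drop abruptly. We do not know whether the same trade-off holds for randomized methods, in a fixed dimension, or for errors known to follow some power law.
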